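# Mealy Machines with Three Periodic Timers

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a timer of a Mealy machine with timers (MMT) *periodic* if it is restarted with the same value whenever it expires and is otherwise left alone. A machine cannot write to such timers. It only sees the order in which they expire. We ask how much can be computed from this order, and prove three results: (i) a finite-state transducer can extract from three periodic timers the behavior of any number of independent ones; (ii) with three periodic timers, it is undecidable whether an output is reachable for some timer values, and whether two machines are timed equivalent for all values; (iii) there is a single machine with three periodic timers for which reachability is PSPACE-complete when just the three values are given. With two periodic timers, the first reachability problem is decidable and the second takes polynomial time.

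## 1 Introduction

Jonsson and Vaandrager [16] introduced MMTs as a timed model that is simple enough to be learned. One ground for their optimism is that real protocols keep very few timers running at once. The later learning algorithm of Bruyère et al. [8] is likewise designed for a small number of timers.

Many protocol timers are also used in a very plain way. A heartbeat or refresh timer is started once and then renews itself forever. In the terminology of [16], each such timer contributes a single *block* to a run. The control state has no influence on these blocks, and merely observes how they interleave. In contrast, the hardness proofs for timed models that we know of use clocks or timers as memory, which the control rewrites. This suggests a question: *is an MMT easy to analyze if it has only a few timers and all of them are periodic?*

The question has two versions, since timer values may be known or left to configuration. In both, the answer is yes for two timers and no for three.

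| Reachability of an output | Two periodic timers | Three periodic timers |
|---|---|---|
| for some timer values | decidable | undecidable |
| for values given in binary | polynomial time | PSPACE-complete, even for a fixed machine |

The cause is a stroboscopic effect. Two fast timers produce a beat, which a finite automaton can detect by counting modulo 2. The beat acts as a further timer and produces a beat of its own, and so on, as in Euclid's algorithm. A slow third timer samples all these virtual timers. Although they come from only two sources, their sampled frequencies and phases can be prescribed independently.

Our contributions are:

- an exact finite-state simulation of any number of periodic timers by three (Theorem 3.3),
- undecidability of reachability and timed equivalence for unknown values (Theorem 4.2),
- PSPACE-completeness for known values, with a fixed machine (Theorem 5.4).

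Section 2 reduces our questions to questions about words, and Section 3 proves the simulation. Sections 4 and 5 treat unknown and known values. Section 6 derives the two-timer column from classical facts, to show that three is optimal.

**Related Work.** Bruyère et al. [9] prove that reachability for automata with timers is PSPACE-complete. Their reduction uses one rewritable timer per tape cell. For timed automata two clocks suffice [11], but the instance supplies a program that resets them. In Theorem 5.4 the instance is just three integers. Parametric reachability for timed automata is undecidable with three clocks [2], even with one integer parameter [4], and it is also undecidable for open guards [10]. These proofs simulate counters by resetting clocks under program control, which periodic timers do not permit.

The interleavings of two periodic timers are the finite Sturmian words, and those of three are the cubic billiard words [3]. Sturmian words have strong decidability properties, even when one quantifies over the slope [7, 14]. Automaton acceptance is also decidable for many individual words that code rotations of higher-dimensional tori [6]. Theorem 4.2 shows that decidability is lost when one quantifies over the direction of a billiard in the cube.

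Several of our tools are borrowed. Obtaining squares from least common multiples is an old device, see [20]. We use the leaf-language description of PSPACE [13], as Lohrey [17] did for convolutions of compressed words. Göller and Hilaire [12] applied the same method to parametric timed automata. Lemma 5.3 is a variant of the continued-fraction encodings of Nguyen and Pak [19] and of Hieronymi, Nguyen and Pak [15].

## 2 Periodic timers

### 2.1 Definition

We use the MMTs of [16]. Each of the finitely many states has a set of running timers, which is empty in the initial state. A state has one transition for each input, and one for the timeout $to[x]$ of each running timer $x$. A transition produces an output, may stop or rename timers, and may start or restart at most one timer with a positive integer value.

Timers count down at unit speed and cannot become negative. The event $to[x]$ requires $x=0$, and a positive delay precedes every event. Two machines are *timed equivalent* if they have the same sequences of delays, events and outputs once timer names are erased.

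**Definition 2.1.** An MMT is *periodic* if each timer $x$ is always started with the same value $p_x$, every $to[x]$-transition restarts $x$, and running timers are never stopped, renamed, or restarted in any other way. A *skeleton* $\mathcal S$ is a periodic MMT whose values are left open. We write $\mathcal S[p]$ for its instance with the vector of values $p$.

*Remark.* A *race* is an event that occurs while some other timer is zero. In a periodic MMT the losing timer then blocks time, so only the last event of a run can be a race. Starting the losers slightly later removes the race and preserves the order of events. For reachability we may therefore assume that runs are race-free.

### 2.2 Tick words

A *metronome* is a function $\varphi(t)=ft+c$ with *frequency* $f>0$. It *ticks* when $\varphi(t)\in\mathbb Z$, so its period is $1/f$. Take $r$ metronomes, named by distinct letters, and a compact interval in which no two of them tick together. Their *tick word* on this interval lists the names of the ticks in chronological order.

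Let $T_r$ be the set of all tick words, and $T_r(p)$ the subset obtained with periods $p$. For $r=3$ the letters are $x,y,z$. These sets are closed under taking factors, and $T_r(p)$ does not change if $p$ is scaled.

We can always enlarge the interval slightly so that its endpoints are not ticks. The tick word is then stable under small changes of the metronomes. In particular, $T_r$ is the union of the sets $T_r(p)$ over positive *integer* vectors $p$.

**Lemma 2.2.** *From a regular language $R\subseteq\{x,y,z\}^+$ one can construct a skeleton $\mathcal S_R$, with three timers and one input symbol, such that for every $p$ the following are equivalent:*

1. *$R\cap T_3(p)\neq\emptyset$;*
2. *$\mathcal S_R[p]$ can produce output $1$;*
3. *$\mathcal S_R[p]$ and $\mathcal S_\emptyset[p]$ are not timed equivalent.*

*Proof.* The first three inputs start $x$, $y$ and $z$, and later inputs have no effect. After the third input, the timeouts are fed to a deterministic automaton for $\{x,y,z\}^*R$. A timeout that leads to acceptance has output 1, and all other transitions have output 0. The two machines in (3) differ only in their outputs, so (2) and (3) are equivalent.

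In a race-free run, the timeouts after the third input form a word of $T_3(p)$. Hence (2) implies (1).

Conversely, suppose metronomes with periods $p$ produce a word of $R$ on an interval $J$. Shift them slightly so that their tick times have three different fractional parts. Then no two ever tick together. Starting the timers, in order, at ticks before $J$ gives a run with output 1. □

A binary word $b_0\cdots b_{N-1}$ is *mechanical*, with *slope* $\theta\in[0,1]$ and *intercept* $c$, if
$$b_j=\lfloor\theta(j+1)+c\rfloor-\lfloor\theta j+c\rfloor\qquad(0\le j<N).$$
We identify a $k$-tuple of binary words of equal length with a word over $\{0,1\}^k$, and call its components *tracks*.

## 3 From three timers to many

### 3.1 Beats

Let $\varphi,\psi$ be metronomes with frequencies $f,g$, where $f/g\notin\mathbb Z$. Let $a$ be the even integer nearest to $f/g$. The *beat* of $\varphi$ against $\psi$ is the metronome $\pm(\varphi-a\psi)$, with the sign that makes it increasing. Its frequency $|f-ag|$ is less than $g$.

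**Lemma 3.1.** *Let $s<t$ be consecutive ticks of $\psi$ at which $\varphi$ does not tick. Then the beat does not tick at $s$ or $t$. In $(s,t)$ it ticks once if $\varphi$ ticks an odd number of times there, and otherwise not at all.*

*Proof.* Put $\beta=\varphi-a\psi$. Since $\psi(s)$ and $\psi(t)=\psi(s)+1$ are integers, $\beta(s)$ and $\beta(t)$ are not, and
$$\lfloor\beta(t)\rfloor-\lfloor\beta(s)\rfloor=\lfloor\varphi(t)\rfloor-\lfloor\varphi(s)\rfloor-a .$$
The absolute value of the left side counts the ticks of the beat. It is at most 1 because $|\beta(t)-\beta(s)|<1$. As $a$ is even, the claim follows. □

We define two partial functions on words over $\{x,y,z\}$.

For the first, write $w=u_0\,y\,u_1\,y\cdots y\,u_m$ with $m\geq1$ and $u_i\in\{x,z\}^*$. The words $u_1,\dots,u_{m-1}$ are the *gaps* of $w$. A gap is *odd* or *even* according to its number of $x$'s. The word $E(w)$ is defined if every $z$ of $w$ lies in an even gap, and then
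$$E(w)=x\,v_1\,x\cdots x\,v_{m-1}\,x,$$
where $v_i=y$ if $u_i$ is odd, and $v_i$ consists of the $z$'s of $u_i$ otherwise. For instance,
$$E(y\,xx\,y\,xzx\,y\,xxx\,y\,xx\,y)=xxzxyxx .$$
Note that $E$ preserves the number of $z$'s.

For the second, suppose $w$ contains $N+1\ge1$ letters $z$. Then $\tau(w)\in\{0,1\}^N$ lists the parities of the numbers of $x$'s between consecutive $z$'s.

**Lemma 3.2.** *Let $w$ be a tick word of $(\varphi_x,\varphi_y,\varphi_z)$, with frequencies such that $f_x/f_y$ and $f_x/f_z$ are not integers. Let $\beta$ and $\gamma$ be the beats of $\varphi_x$ against $\varphi_y$ and $\varphi_z$, respectively.*

1. *If $E(w)$ is defined, it is the tick word of $(\varphi_y,\beta,\varphi_z)$ on the interval from the first to the last $y$ of $w$.*
2. *If $\tau(w)$ is defined, it is mechanical, and its slope is the frequency of $\gamma$ divided by $f_z$.*

*Proof.* (1) By Lemma 3.1, $\beta$ ticks once inside each odd gap and nowhere else in the interval. Odd gaps contain no $z$. So no two ticks coincide, and their order is the one written in $E(w)$.

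(2) Change the time coordinate so that the $z$'s occur at $0,\dots,N$. By Lemma 3.1, letter $j$ of $\tau(w)$ is $\lfloor\gamma(j+1)\rfloor-\lfloor\gamma(j)\rfloor$. □

### 3.2 The decoder

For $k\geq2$, define the partial function
$$D_k(w)=\bigl(\tau(w),\ \tau(E(w)),\ \dots,\ \tau(E^{k-1}(w))\bigr).$$
A deterministic finite-state transducer with accepting states computes $E$. It remembers the parity of the current gap and whether the gap contains a $z$, and it copies each $z$ as soon as it reads it. To compute $D_k$, cascade $k-1$ such transducers and count $x$'s modulo 2 in each of the $k$ streams. At every $z$ reset these parities, after emitting them unless this is the first $z$. Consequently, $D_k^{-1}(R)$ is effectively regular whenever $R$ is regular.

**Theorem 3.3.**

1. *Let $P$ be a power of two, and let $n_1,\dots,n_k$ be odd with $0<n_i<P$. One can compute in polynomial time an integer vector $p$ such that $D_k(T_3(p))$ is exactly the set of words whose $i$-th track is mechanical with slope $n_i/P$, for every $i$.*
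2. *$D_k(T_3)$ is exactly the set of words with $k$ mechanical tracks.*

*Proof.* (1) *Frequencies.* Put $F_{k+1}=1$ and $F_k=n_k+6P$. For $i=k,\dots,2$, choose an even $a_i\in[6P,8P)$ such that
$$F_{i-1}:=a_iF_i+F_{i+1}\equiv n_{i-1}\pmod{2P}.$$
This is possible because $F_i$, $F_{i+1}$ and $n_{i-1}$ are odd. Indeed, the condition reads $(a_i/2)F_i\equiv(n_{i-1}-F_{i+1})/2\pmod P$, and $F_i$ is invertible modulo $P$.

Put $f_i=F_i/P$. For $i\le k$ we have
$$f_i-\frac{n_i}P\in2\mathbb Z,\qquad \frac{f_{i+1}}{f_i}<\frac1{6P},\qquad \sum_{h=1}^k\frac1{f_h}<\frac12. \tag{1}$$
Let $p=(PF_2,\,PF_1,\,F_1F_2)$. Up to scaling, these periods correspond to the frequencies $(f_1,f_2,1)$.

*Every decoded word has the stated form.* The beat of frequency $f_{i-1}$ against frequency $f_i$ has frequency $f_{i+1}$. So if $w\in T_3(p)$ and $D_k(w)$ is defined, Lemma 3.2(1) shows that $E^{i-1}(w)$ is a tick word with frequencies $(f_i,f_{i+1},1)$. By Lemma 3.2(2) and (1), track $i$ is mechanical with slope $n_i/P$.

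*Choice of phases.* Conversely, take mechanical tracks of length $N$ with these slopes. Each depends on its intercept $c$ only through $\lfloor Pc\rfloor$. So track $i$ has an intercept $\gamma_i\in(\mathbb Z+\frac12)/P$. Put $\gamma_{k+1}=1/(2P)$. We look for reals $c_1,\dots,c_{k+1}$ with
$$|c_i-\gamma_i|<\frac1{4P}\quad(1\le i\le k+1),\qquad c_{i-1}-a_ic_i-c_{i+1}\in\mathbb Z\quad(2\le i\le k). \tag{2}$$
Write $c_i=\gamma_i+\varepsilon_i$ with $\varepsilon_1=\varepsilon_{k+1}=0$, and let $d_i$ be the fractional part of $\gamma_{i-1}-a_i\gamma_i-\gamma_{i+1}$. The integrality conditions follow from the linear system
$$a_i\varepsilon_i+\varepsilon_{i+1}-\varepsilon_{i-1}=d_i\qquad(2\le i\le k).$$
The system is strictly diagonally dominant, so it has a solution. The equation with the largest $|\varepsilon_i|$ gives $|\varepsilon_i|\le1/(6P-2)<1/(4P)$. This proves (2).

Put $\varphi_i(t)=f_it+c_i$. Only countably many values of $c_1$ give $\varphi_1$ and $\varphi_2$ a common tick. We avoid them by changing $c_1$ slightly and adjusting $c_3,\dots,c_{k+1}$ so that (2) still holds.

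By (2), the beat of $\varphi_{i-1}$ against $\varphi_i$ is $\varphi_{i+1}$ plus an integer. Moreover, since $Pf_i\in\mathbb Z$,
$$\operatorname{dist}(\varphi_i(t),\mathbb Z)>\frac1{4P}\qquad\text{for all } t\in\mathbb Z \text{ and all } i. \tag{3}$$

*Decoding.* Let $w$ be the tick word of $(\varphi_1,\varphi_2,\mathrm{id})$ on $[-\frac12,N+\frac12]$. We claim that, for $i\le k$, the word $E^{i-1}(w)$ is defined and is the tick word of $(\varphi_i,\varphi_{i+1},\mathrm{id})$ on a subinterval that has lost at most $\sum_{h=2}^i1/f_h$ at each end.

This holds for $i=1$. Suppose it holds for some $i<k$. By (1), the subinterval contains a tick of $\varphi_{i+1}$ before $0$ and one after $N$. So every $z$ lies in a gap. During a gap, $\varphi_{i+2}$ increases by $f_{i+2}/f_{i+1}<1/(6P)$. By (3), it therefore cannot tick in a gap that contains a $z$. Such a gap is even by Lemma 3.1. Thus $E^i(w)$ is defined, and Lemma 3.2(1) gives the claim for $i+1$.

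Finally, $\tau(E^{i-1}(w))$ is mechanical with slope $n_i/P$ and intercept $c_i$. Since $\lfloor Pc_i\rfloor=\lfloor P\gamma_i\rfloor$, it is the given track.

(2) By stability, every word of $T_3$ is produced by metronomes whose frequency ratios are not integers. Lemma 3.2 therefore shows that $E$ maps $T_3$ into $T_3$, and that all decoded tracks are mechanical.

Conversely, take any $k$ mechanical tracks of length $N$. Raise each intercept slightly so that $\theta j+c\notin\mathbb Z$ for $0\le j\le N$. The slopes can now be perturbed without changing the tracks. Choose them of the form $n_i/P$ and apply part (1). □

**Corollary 3.4.** *For every $r\ge2$, the language $T_r$ is the image of $T_3$ under a finite-state transducer.*

*Proof.* Apply $D_r$, require at most one 1 in each column, and list the tracks of the successive 1's. After the perturbation just used, this list is the tick word of the metronomes $\theta_it+c_i$ on $[0,N]$. Every word of $T_r$ arises in this way when time is sampled finely enough. □

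## 4 Unknown timer values

Call a track *steady* if all distances between consecutive 1's have the same parity. This is a regular property.

**Lemma 4.1.** *The 1's of a steady mechanical word form an arithmetic progression. Conversely, the characteristic word of a residue class in $\{0,\dots,N-1\}$ is steady and mechanical.*

*Proof.* For slope $\theta>0$, the 1's are at the positions $\lceil(m-c)/\theta\rceil-1$ with $m\in\mathbb Z$. Their distances are $\lfloor1/\theta\rfloor$ or $\lceil1/\theta\rceil$, so distances of equal parity are equal. For slope 0 there are no 1's. The residue classes modulo $d$ are obtained with slope $1/d$. □

**Theorem 4.2.** *It is undecidable whether a regular language intersects $T_3$. Hence, for skeletons with three timers and one input symbol, it is undecidable whether a given output is reachable for some values, and whether two skeletons are timed equivalent for all values.*

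*Proof.* Solvability of polynomial equations over $\mathbb N$ is undecidable [18]. With auxiliary unknowns, such an equation becomes a conjunction of constraints of the forms
$$u=0,\qquad v=u+1,\qquad u+w=2v,\qquad w=u(u+1).$$
Indeed, the first and third forms define doubling. They then define addition, as $u+v=w$ is equivalent to $2u+2v=2w$. Multiplication follows from $q(u+v)=q(u)+q(v)+2uv$, where $q(u)=u(u+1)$.

Regard the unknowns as positions in a word, numbered from 0. The first two forms are expressed directly. Every other constraint gets its own tracks and is replaced by a condition on them.

- For $u+w=2v$: either $u=v=w$, or its track is steady and $u,v,w$ are three consecutive 1's, in this or the reverse order.
- For $w=u(u+1)$: either $u=w=0$, or its two tracks are steady, their first two 1's are at $0,u$ and at $0,u+1$ respectively, and $w$ is the least positive position where both have a 1.

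The existence of positions that meet all these conditions is expressible in monadic second-order logic. It therefore defines an effectively regular language $R$ [21].

If all tracks are mechanical, each condition implies its constraint, by Lemma 4.1 and because $\operatorname{lcm}(u,u+1)=u(u+1)$. Conversely, a solution meets the conditions in a sufficiently long word whose tracks are suitable residue classes. So the equation is solvable iff $R$ contains a word with mechanical tracks. By Theorem 3.3(2), this holds iff $D_k^{-1}(R)$ intersects $T_3$, where $k$ is the number of tracks. The statements about skeletons follow from Lemma 2.2. □

In particular, there is no computable bound, in terms of the size of a skeleton, on the smallest timer values that make an output reachable.

## 5 Known timer values

In this section all numbers are written in binary.

### 5.1 Fixing the phases

Theorem 3.3 lets us prescribe slopes through $p$. The intercepts depend on the times of the inputs, which the environment chooses. We first show that a machine can insist on the intercepts it needs.

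For affine functions $g=(g_1,\dots,g_k)$ with rational coefficients and $N\ge1$, let $\operatorname{par}(g,N)$ be the word over $\{0,1\}^k$ whose letter $j$, for $0\le j<N$, is $(\lfloor g_i(j)\rfloor\bmod 2)_{i\le k}$.

**Lemma 5.1.** *For every regular $R$ over $\{0,1\}^k$ there are a regular $R'$ and a polynomial-time map $(g,N)\mapsto p$ such that $\operatorname{par}(g,N)\in R$ iff $R'\cap T_3(p)\ne\emptyset$.*

*Proof.* *Removing the constant terms.* We may assume $g_i(j)=\theta_ij+c_i$, where $\theta_i,c_i\in[0,2)$ are multiples of $1/Q$ for a positive integer $Q$. Put $M=4Q$ and $\alpha_i=c_i/2+\theta_i/M\in[0,1)$. Then
$$\alpha_i(Mj+2)=2Qc_ij+g_i(j)+2\theta_i/M .$$
The first term is an even integer and the last lies in $[0,1/Q)$. So $\lfloor\alpha_i(Mj+2)\rfloor$ and $\lfloor g_i(j)\rfloor$ have the same parity.

Add $\alpha_{k+1}=1/M$ and $\alpha_{k+2}=1/(MN)$. Consider the mechanical tracks with slopes $\alpha_i$ and intercept 0. After $t$ letters, a finite automaton knows each $\lfloor\alpha_it\rfloor\bmod2$. The two added tracks tell it when $t\equiv2\pmod M$ and when $t$ reaches $MN$. So an automaton $\mathcal A$, depending only on $R$, can test $\operatorname{par}(g,N)\in R$ from the first $MN$ letters and ignore the rest.

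*Rounding the slopes.* All $\alpha_i$ are multiples of $1/(QMN)$. Let $P$ be the least power of two above $2Q(MN)^2$, and let $n_i$ be the least odd integer with $n_i\geq\alpha_iP$. Then $0<n_i<P$, and $\lfloor n_it/P\rfloor=\lfloor\alpha_it\rfloor$ for $0\le t\le MN$. So $\mathcal A$ gives the same answer on slopes $n_i/P$.

*Forcing intercept 0.* Use two tracks for each slope $n_i/P$, and one further track of slope $1/P$. Require the further track to lie in $10^*1$, which forces length $P+1$, and discard the last column. Then require each pair of tracks to have the form $(0u1,\,1u0)$. These conditions are regular.

Consider a pair with slope $n/P$. The numbers of 1's among the first $t$ letters are $\lfloor(nt+m)/P\rfloor$ and $\lfloor(nt+m')/P\rfloor$, for some integers $m,m'\in[0,P)$. The required form says exactly that the second count exceeds the first by 1 for $0<t<P$. As $nt$ runs through all residues modulo $P$,
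$$\sum_{t=0}^{P-1}\left(\left\lfloor\frac{nt+m'}P\right\rfloor-\left\lfloor\frac{nt+m}P\right\rfloor\right)=m'-m .$$
So the form forces $m'-m=P-1$, and hence $m=0$. Conversely, $m=0$ and $m'=P-1$ give the required form.

Let $R''$ be the regular language that imposes these conditions and runs $\mathcal A$ on the first track of each pair. Take $R'=D_{2k+5}^{-1}(R'')$, and take $p$ from Theorem 3.3(1). □

### 5.2 Evaluating linear formulas

A *template* is a first-order formula whose atoms are inequalities $c_0+\sum_sc_sv_s\ge0$ with unspecified coefficients. An *instance* supplies integer coefficients and a bound $H\ge1$. All variables then range over $\{0,\dots,H-1\}$. For templates $\psi_1(v),\psi_2(v)$ with one free variable, the *table* of an instance is the word over $\{0,1\}^2$ that lists their truth values for $v=0,\dots,H-1$.

**Lemma 5.2.** *Fix templates $\psi_1,\psi_2$ and a regular language $R$. There are a regular $R'$ and a polynomial-time map from instances to pairs $(g,N)$ such that the table is in $R$ iff $\operatorname{par}(g,N)\in R'$.*

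*Proof.* Put both templates in prenex form, with free variable $v_d$ and quantified variables $v_{d-1},\dots,v_1$ from the outside in. Choose an integer $K>H$ that exceeds $1+|c_0|+H\sum_{s\ge1}|c_s|$ for every atom. Let $B=2dK$ and $N=B^d$. Write each $j<N$ as $\sum_{s=1}^dv_sB^{s-1}$ with digits $0\le v_s<B$.

For $1\le s\le d$, include in $g$ the functions $j/B^s$ and $j/B^s+1-H/B$. The floor of the first changes parity exactly at the multiples of $B^s$. The two floors have equal parity iff $v_s<H$.

For each atom, include the function
$$\frac1K\Bigl(c_0+\frac12+j\sum_{s=1}^dc_sB^{1-s}\Bigr)=\frac1K\Bigl(c_0+\frac12+\sum_{s,u=1}^dc_sv_uB^{u-s}\Bigr).$$
Suppose all digits are below $H$. In the double sum, the terms with $u>s$ are multiples of $2K$. Those with $u<s$ have total absolute value below $dK/B=\frac12$. So, modulo 2, the function equals $(c_0+\sum_sc_sv_s+\eta)/K$ with $0<\eta<1$. This number lies in $(-1,1)$, and its floor is even iff the atom holds.

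An automaton reading $\operatorname{par}(g,N)$ can therefore select the positions whose digits are all below $H$. These list $\{0,\dots,H-1\}^d$ in lexicographic order. At each of them it knows the truth values of the atoms and the number of trailing zero digits. With one accumulator bit per quantifier it computes the successive letters of the table, which it feeds to an automaton for $R$. □

### 5.3 Coding sets

To describe computations by a fixed template, we need to quantify over sets. Let $G_0=0$, $G_1=1$ and $G_{i+1}=4G_i-G_{i-1}$. Then $G_{i+1}\ge3G_i$, so $\sum_{j<i}G_j<G_i/2$ for $i\geq1$.

Fix $n\ge2$, and put $H=G_n$ and $e_i=(G_i,G_{n-i})$ for $0\le i\le n$. Since $e_{i+1}=4e_i-e_{i-1}$, any two consecutive $e_i$ are a basis of the same lattice $\Lambda$. From $e_0=(0,H)$ and $e_1=(1,G_{n-1})$ we see that its determinant is $H$.

Write $u=(u',u'')$ for the coordinates of a vector, and let $L=\Lambda\cap[0,H)^2$. Membership in $L$ is defined by the template $\exists q\,(G_{n-1}u'=u''+Hq)$. For $b\in\{0,1\}$, define
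$$\mathit{Dig}_b(s,e)\ \equiv\ \exists u,v\in L:\ s=u+be+v\ \wedge\ 2u'<e'\ \wedge\ 2v''<e''.$$

**Lemma 5.3.**

1. *The minimal nonzero elements of $L$, in the coordinatewise order, are $e_1,\dots,e_{n-1}$.*
2. *Let $b_1,\dots,b_{n-1}\in\{0,1\}$. Then $\sum_ib_ie_i$ lies in $L$, and it is the only $s$ that satisfies $\mathit{Dig}_{b_i}(s,e_i)$ for all $i$.*

*Proof.* (1) The vectors $e_0,\dots,e_n$ turn monotonically from the vertical to the horizontal axis. So every point of $L$ is a nonnegative combination of two consecutive ones, and the coefficients are integers because these form a basis. A nonzero point of $L$ thus dominates some $e_i$, which cannot be $e_0$ or $e_n$. The remaining $e_i$ lie in $L$ and are pairwise incomparable.

(2) By the growth of $G$, the sum lies in $L$, and $u=\sum_{j<i}b_je_j$ and $v=\sum_{j>i}b_je_j$ are witnesses for $\mathit{Dig}_{b_i}$.

Conversely, let $u_i,v_i$ witness $\mathit{Dig}_{b_i}(s,e_i)$. For $1\le i\le n-2$, consider the lattice vector
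$$\delta=u_{i+1}-(u_i+b_ie_i)=v_i-(v_{i+1}+b_{i+1}e_{i+1}).$$
Put $X=G_{i+1}$ and $Y=G_{n-i}$. The two expressions give $|\delta'|<X/2$ and $|\delta''|<Y/2$. We also have $e_i=(G_i,Y)$ with $G_i\le X/3$, and $e_{i+1}=(X,G_{n-i-1})$ with $G_{n-i-1}\le Y/3$. Hence
$$|\det(\delta,e_i)|,\ |\det(\delta,e_{i+1})|<\tfrac23XY<\tfrac89XY\le|\det(e_i,e_{i+1})|=H .$$
Determinants of lattice vectors are multiples of $H$. So both determinants on the left vanish, and $\delta=0$.

Finally, $u_1'=0$ and $v_{n-1}''=0$, so $u_1=v_{n-1}=0$ by (1). Telescoping gives $s=\sum_ib_ie_i$. □

We represent a position $i\in\{1,\dots,n-1\}$ by $e_i$, and a set $V$ of positions by its *code* $\sum_{i\in V}e_i$. Different sets have different codes. By Lemma 5.3, a vector $s$ is a code iff $\mathit{Dig}_0(s,e)\vee\mathit{Dig}_1(s,e)$ holds for every minimal nonzero $e\in L$. In that case $\mathit{Dig}_1$ expresses membership.

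Let $\sigma$ be the linear map with $\sigma e_0=e_1$ and $\sigma e_1=e_2$. By the recurrence, positions $i,j$ satisfy $j=i+m$ iff $e_j=\sigma^me_i$. For $m\le n$, this is a pair of linear equations with integer coefficients of $O(n)$ bits.

It follows that any fixed monadic second-order formula over the positions translates into a fixed template. The formula may use the relations $j=i+1$ and $j=i+m$, and finitely many given sets. The coefficients are computable from $m$ and these sets in time polynomial in $n$.

**Theorem 5.4.** *There is a skeleton $\mathcal S$, with three timers and one input symbol, for which it is PSPACE-complete to decide, given $p$, whether $\mathcal S[p]$ can produce output 1. The same holds for timed equivalence of $\mathcal S[p]$ and $\mathcal S_\emptyset[p]$.*

*Proof.* An MMT of this kind is a timed automaton with one clock per timer and one more clock to enforce positive delays. So reachability is in PSPACE [1].

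For hardness we use the following theorem of Hertrampf et al. [13]. For every language $A$ in PSPACE there are a regular $R_0\subseteq\{0,1\}^*$, a polynomial $\ell$ and a polynomial-time predicate $h$ such that
$$w\in A\iff h(w,0)\,h(w,1)\cdots h(w,2^{\ell(|w|)}-1)\in R_0 .$$
Fix a PSPACE-complete $A$ and a deterministic one-tape Turing machine for $h$. The machine receives its second argument as $\ell(|w|)$ bits, least significant first.

Choose $m$, polynomial in $|w|$, so that each computation on $w$ fits in an $m\times m$ tableau with blank margins. Write the rows consecutively on the positions $1,\dots,m^2$, and put $n=m^2+1$. Let $U$ be the set of positions in the first row that hold the second argument. The rest of that row is described by one given set per tableau symbol.

The symbol at $i+m$ is a fixed function of those at $i-1$, $i$ and $i+1$, where position 0 counts as blank. Hence a fixed monadic second-order formula says of $V\subseteq U$ that the machine accepts when $V$ marks the 1's of its second argument.

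We obtain two fixed templates. The template $\psi_1(v)$ says that $v$ is the first coordinate of the code of some $V\subseteq U$. The template $\psi_2(v)$ says, in addition, that the machine accepts $V$. The numbers $\sum_{i\in V}G_i$ are distinct and are ordered like the numbers $\sum_{i\in V}2^i$. So the values of $\psi_2$, at the places of the table where $\psi_1$ holds, spell $h(w,0)\cdots h(w,2^{\ell(|w|)}-1)$.

Thus $w\in A$ is equivalent to a fixed regular property of the table. Lemmas 5.2, 5.1 and 2.2, in this order, turn this property into a fixed skeleton, and turn $w$ into $p$ in polynomial time. The claim about equivalence follows from Lemma 2.2, since PSPACE is closed under complement. □

## 6 Two timers

We need some classical facts about Christoffel words [5]. The set $T_2(p)$ consists of the factors of the powers of one word $c_p$, namely the Christoffel word whose numbers of $x$'s and $y$'s are in the ratio $p_y:p_x$. The words $c_p$ are exactly the products $uv$, where $(u,v)$ is obtained from $(x,y)$ by repeatedly applying the rules
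$$(u,v)\mapsto(u,uv),\qquad(u,v)\mapsto(uv,v).$$
For given $p$, Euclid's algorithm yields the sequence of rules in run-length encoding.

**Proposition 6.1.** *For skeletons with two timers and any set of inputs, it is decidable whether an output is reachable for some values. If the values are given too, this can be decided in polynomial time.*

*Proof.* Until the second timer starts, every path of the skeleton is feasible for every $p$. This part is a graph search.

Count the input that starts the second timer as its first tick. It may come at any phase of the other timer. So the possible tick sequences from then on are the words of $T_2(p)$ that begin with this tick. Other inputs can be inserted anywhere and act as $\varepsilon$-moves. Reachability thus reduces to asking whether a nondeterministic automaton, independent of $p$, accepts a word of $T_2(p)$.

Modify the automaton so that it accepts all words with an accepted factor, and let $\mu(w)$ be its transition relation on $w$. We must decide whether some power of $\mu(c_p)$ links an initial state to a final one. The two rules act on the finitely many pairs $(\mu(u),\mu(v))$, so we can compute all possible values of $\mu(c_p)$. For a given $p$, we compute $\mu(c_p)$ in polynomial time by treating each run of equal rules with repeated squaring. □

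## 7 Conclusions and Future Work

An MMT need not manipulate its timers to be hard to analyze. The order in which three periodic timers expire already contains, in a form that a finite automaton can read, the behavior of any number of them. None of our constructions uses a race, and each witness survives small changes to the timer values and the input times.

The skeletons we construct are large, and it would be interesting to know how small the one in Theorem 5.4 can be. Our decoder also depends on counting modulo 2. We leave open whether it is decidable if a given star-free language intersects $T_3$.
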